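# Informational Herding and Linked Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one decision and bounded private beliefs, incorrect herds are constrained efficient. We show that this depends on treating decisions one at a time. Let everyone act on $d$ independent copies of a herding problem with finitely many states and actions, a unique best action in each state, and bounded signals whose distribution identifies the state. Only actions are observed. (*i*) For every discount factor $\delta\in(0,1)$, the expected share of incorrect herds in the social optimum vanishes as $d$ grows. (*ii*) For large $T=1/(1-\delta)$, the optimal total loss has order $\log T+d\log\log T$, against $d\log T$ if the copies are handled separately. When $d\ge\log T$, it is asymptotic to $\kappa d\log\log T$ for an explicit constant $\kappa$. (*iii*) If instead $k$ new problems arrive each period and last $T$ periods, the optimal loss per problem is bounded. As $k$ and $T$ grow, it tends to the loss under public signals plus exactly $\kappa$. (*iv*) In the symmetric binary example, even selfish individuals have an equilibrium, built on their ties, whose long-run share of mistakes vanishes polynomially in $d$.

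## 1 INTRODUCTION

People who see one another's choices, but not the information behind them, may all settle on the wrong choice. Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) (BHW) discovered this, and Smith and Sørensen (2000) traced it to signals of bounded strength.

Could society do better? Smith and Sørensen (2005), published as Smith, Sørensen, and Tian (2021), give the accepted answer. In a two-state model, they let a planner dictate how everyone maps signals into actions. This planner will use even a dominated action in order to inform posterity. Yet with bounded signals he risks an incorrect herd at every discount factor below one. They conclude that the cause of herding is the coarseness of actions as a language, so that altruism cannot cure it.

That analysis concerns a single decision. A society decides many things at once, and observers see the whole pattern of a person's choices. This paper asks what is constrained efficient for such a society. The decisions, which we call *issues*, are entirely unrelated: states and signals are independent across them, and payoffs add. Nobody can talk, and every mistake has a cost bounded away from zero. It may seem that the planner should simply repeat his one-issue solution. He should not.

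**Herding and Efficiency.** Suppose that a person follows the crowd on every issue but one. She adds at most one mistake, while her choice of where to dissent can convey about $\log d$ nats. She also holds $d$ signals, and so has that much to say. The cost of making a signal public thus falls to zero as issues multiply. Proposition 1 deduces that any positive weight on posterity eliminates almost all incorrect herds when $d$ is large. With two states and finitely many signals, it finds the exact order of the long-run loss under the worst prior.

**The Cost of Hidden Signals.** Our main results measure what society loses because it sees only actions. Over an effective horizon $T$, an incorrect herd costs order $T$. A planner who treats issues separately loses order $\log T$ on each. Proposition 2 shows that the true optimum is of order $\log T+d\log\log T$ in total, and finds the constant $\kappa$ in the second term. It is the cost of the cheapest mistake, times the amount of communication needed per unit of evidence. Proposition 3 lets issues arrive over time, so that dissent on old ones can carry news about young ones. The loss per issue is then bounded in $T$. With many arrivals and long lives, hiding the signals costs exactly $\kappa$ per issue.

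For a single issue, bounded expected losses have been obtained with unbounded signals (Rosenberg and Vieille 2019; Arieli et al. 2025; Brandl, Huang, and Jain 2026). With bounded signals the benchmark is logarithmic, as in the experimentation theory of Lai and Robbins (1985) and Agrawal, Teneketzis, and Anantharam (1989), and in the $1/n$ error rate that Peres et al. (2018) obtain for cascades. Linking removes this logarithm.

**Selfish Individuals.** In the textbook version of the BHW model, people are often exactly indifferent. On a single issue, no way of breaking ties prevents incorrect herds. Proposition 4 shows that coordinated tie-breaking across many issues prevents almost all of them, with no planner and no transfers.

Section 2 gives the model and two basic lemmas. Section 3 fixes the discount factor, section 4 studies patient societies, and section 5 turns to selfish ones. The conclusion discusses the sources of our methods. The longer proofs are in the appendix.

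## 2 A HERDING MODEL WITH MANY ISSUES

### 2.1 The Model

**Payoffs.** An issue has a state $\omega$ in a finite set $\Omega$, drawn from a full-support prior $\pi$. An action $a$ in the finite set $A$ incurs the loss $\lambda(a,\omega)\in[0,1]$. This is zero for exactly one action $a^*(\omega)$, and any other action is a *mistake*. Call $\theta$ a *rival* of $\omega$ if $a^*(\theta)\ne a^*(\omega)$. We assume that $a^*$ is not constant. Let $\Delta=\lambda(a^\circ,\omega^\circ)$ be the smallest positive loss.

**Information.** In state $\omega$, a private signal has law $\mu^\omega$ on some measurable space. Throughout, signals are informative and bounded:

**A-1** *The laws $\mu^\omega$ are distinct, and for some $b<\infty$ we have $\mu^\theta\le b\mu^\omega$ for all $\theta,\omega$.*

Fix a partition of the signal space into $K$ cells on which the laws remain distinct. Call the realized cell the *coarse signal*. By the Chernoff bound, there is $\alpha>0$ such that in every state
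$$\Pr(\text{the maximum likelihood estimate from } n \text{ coarse signals is wrong})\le|\Omega|e^{-\alpha n}.\tag{1}$$

**The Social Optimum.** There are $d$ issues with independent states $\boldsymbol\omega=(\omega_1,\dots,\omega_d)$. Individual $n=1,2,\dots$ sees one signal on each issue, and her predecessors' action vectors. She then picks $\mathbf a_n\in A^d$, possibly at random. All signals are independent given $\boldsymbol\omega$, and losses are unobserved. The planner chooses everyone's strategy to attain
$$\mathcal L(d,\delta)=\min E\sum_{n\ge1}\delta^{n-1}\sum_{i=1}^d\lambda(a_{ni},\omega_i).$$
Write $T=1/(1-\delta)$. This is the problem of Smith and Sørensen (2005), posed on the state space $\Omega^d$ with the menu $A^d$.

The minimum exists. Indeed, a rule matters only through its state-contingent action chances, which range over a compact set at each history, and the loss is continuous in the product topology. We allow public lotteries for convenience. They do not lower the minimum, since the planner could fix their outcomes in advance. For the same reason, we ignore them when proving lower bounds.

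Logarithms are natural, and $D$ is relative entropy. The positive constants $c,C$ may change from line to line, but never depend on $d$.

### 2.2 Dissent as a Language

Suppose that some issues, the *carriers*, have publicly known *default* actions. To *dissent* on a carrier is to take $a^\circ$, or to take $a^*(\omega^\circ)$ if the default is $a^\circ$. A dissent loses at most 1, and at most $\Delta$ if the carrier's state is $\omega^\circ$.

**Lemma 1 (One Dissent, One Message)** *Fix a rule, possibly random, that maps an individual's signals into $M$ messages. Let $P(m)$ be the chance of message $m$, given $\boldsymbol\omega$.*

*(a) With $M$ carriers, an individual can reveal her message by one dissent.*

*(b) With one carrier, $w$ periods, and at most one dissent, society can reveal a message so that each $m$ is revealed with chance $P(m)[1-(1-1/M)^w]$.*

*Proof:* For (*a*), label the carriers by messages. For (*b*), publicly draw a uniform message each period. The current individual dissents if it equals her own message, and the procedure then stops. In each period, $m$ is revealed with chance $P(m)/M$, and nobody dissents with chance $1-1/M$. Sum the geometric series. □

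### 2.3 The Price of Evidence

A *report* is a garbling $W(y|s)$ of one signal $s$ into finitely many values $y$. Let $P^\omega$ be its law in state $\omega$, and $\nu_y$ the law of the signal given $y$ in that state. Define
$$I_\omega(W)=\sum_yP^\omega(y)D(\nu_y\|\mu^\omega),\qquad J_\omega(W)=\min_{\theta\text{ rival of }\omega}D(P^\omega\|P^\theta).$$
The mutual information $I_\omega$ measures the communication that the report requires, and $J_\omega$ the evidence that it supplies. Put
$$\beta(\omega)=\sup_{W:\,I_\omega(W)>0}\frac{J_\omega(W)}{I_\omega(W)},\qquad B=\sum_\omega\frac{\pi(\omega)}{\beta(\omega)},\qquad \kappa=\Delta B.$$

The likelihood ratio $x_y=P^\theta(y)/P^\omega(y)=\int(d\mu^\theta/d\mu^\omega)\,d\nu_y$ lies in $[1/b,b]$. Pinsker's inequality and the bound of $D$ by the chi-square divergence give
$$(x_y-1)^2\le b^2D(\nu_y\|\mu^\omega),\qquad D(P^\omega\|P^\theta)\le b\sum_yP^\omega(y)(x_y-1)^2.\tag{2}$$
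So $\beta\le b^3$. The coarse signal shows that $\beta>0$. Hence $0<\kappa<\infty$.

Given the history and the other states $\boldsymbol\omega_{-i}$, a whole action vector is a report of the signal on issue $i$. The garbling does not depend on $\omega_i$. These $d$ reports share one budget.

**Lemma 2 (The Communication Budget)** *Fix $\boldsymbol\omega$ and a history. Let the next action vector be $\mathbf a$ with chance $\psi(\mathbf a)$, and let $\nu_{\mathbf a,i}$ be the law of the signal on issue $i$ given $\mathbf a$. Then*
$$\sum_iD(\nu_{\mathbf a,i}\|\mu^{\omega_i})\le\log(1/\psi(\mathbf a)).\tag{3}$$
*The mean of the right side is at most the sum of the entropies $\mathrm{Ent}(a_i)$. For any action $\bar a$ and any $z>0$,*
$$\mathrm{Ent}(a_i)\le z\Pr(a_i\ne\bar a)+|A|e^{-z}.\tag{4}$$

*Proof:* Given $\mathbf a$, the signal vector has density at most $1/\psi(\mathbf a)$ with respect to its product law. Relative entropy from a product law is at least the sum of the marginal relative entropies. This gives (3). The next claim is subadditivity of entropy. For (4), apply Gibbs' inequality with weight 1 on $\bar a$ and weight $e^{-z}$ on each other action. □

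## 3 INCORRECT HERDS AT A FIXED DISCOUNT FACTOR

An *incorrect herd* occurs on an issue if everyone eventually makes the same mistake there. If issues are handled separately, the expected share with such a herd does not depend on $d$. Let $\bar\lambda_n$ denote individual $n$'s expected loss per issue. By Fatou's lemma, the expected share of incorrect herds is at most $\liminf\bar\lambda_n/\Delta$.

**Proposition 1 (Incorrect Herds Vanish)** *Fix $\delta\in(0,1)$.*

*(a) There are $C<\infty$ and $\gamma>1$, independent of the prior, such that in every social optimum with $d\ge2$ issues, $\bar\lambda_n$ converges and*
$$\lim_n\bar\lambda_n\le C(\log d)^{-1/\gamma}.$$

*(b) Assume two states $H,L$ and finitely many signals. Let $\gamma_H>1$ solve*
$$\delta\sum_s\mu^H(s)\big(\mu^L(s)/\mu^H(s)\big)^{\gamma_H}=1,$$
*and define $\gamma_L$ symmetrically. Then (a) holds with $\gamma=\max(\gamma_H,\gamma_L)$. This is sharp over priors: for each $d\ge2$, some prior has $\lim\bar\lambda_n\ge c(\log d)^{-1/\gamma}$ in every social optimum.*

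*Proof:* We prove (*a*) here and (*b*) in §A.1. Since losses are bounded, we may assume that $d$ is large.

For a belief $p$ on $\Omega$, let $U(p)$ be the least expected loss, and $p^{(n)}$ the posterior after $n$ coarse signals. The value of a public stream of coarse signals is
$$G(p)=U(p)-(1-\delta)\sum_{n\ge0}\delta^nEU(p^{(n)}).$$
Each $EU(p^{(n)})$ is at most $U(p)$. By (1), it is at most $U(p)/2$ once $n\ge\alpha^{-1}\log(2|\Omega|/U(p))$. So with $\gamma=1+\alpha^{-1}\log(1/\delta)$,
$$G(p)\ge cU(p)^\gamma\quad\text{for all }p.\tag{5}$$

Let $p_{ni}$ be the marginal public belief on issue $i$ before individual $n$ acts. The joint belief may well be correlated across issues. Put $m=\lfloor\log_K(d/2)\rfloor$, and let $\Gamma_n$ be the sum of the $m$ largest values $G(p_{ni})$.

Two plans are available from date $n$. The first takes the best action for each $p_{ni}$ forever, and has average discounted loss $\sum_iU(p_{ni})$. In the second, everyone also reveals her coarse signals on the $m$ issues counted in $\Gamma_n$, and later actions on these issues use those signals. By Lemma 1(*a*), this takes one dissent per period on $K^m$ other issues. So the second plan saves at least $\Gamma_n-1$ relative to the first.

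Let $u_n=E\sum_iU(p_{ni})$. As $U$ is concave, $u_n$ falls to a limit $u_\infty$. Since individual $n$'s action is public at date $n+1$, we have $d\bar\lambda_n\ge u_{n+1}\ge u_\infty$. An optimum cannot be improved by switching to the better plan at date $n$, and so
$$(1-\delta)d\bar\lambda_n+\delta u_\infty\le(1-\delta)\sum_{j\ge0}\delta^jd\bar\lambda_{n+j}\le u_n-E(\Gamma_n-1)^+.$$
It follows that $d\bar\lambda_n\to u_\infty$ and $\limsup E\Gamma_n\le1$. All but $m$ issues have $G(p_{ni})\le\Gamma_n/m$. By (5) and Jensen's inequality,
$$u_\infty/d\le m/d+(cm)^{-1/\gamma}.\qquad\square$$

## 4 THE COST OF HIDDEN SIGNALS

### 4.1 Simultaneous Issues

We now let $\delta$ tend to one, with no restriction on how $d$ varies.

**Proposition 2 (The Optimal Loss)** *For every $\eta>0$ there is $C<\infty$ such that, for all large $T$ and all $d\ge1$,*
$$\max\{(\kappa-\eta)\,d\log\log T,\ C^{-1}\log T\}\ \le\ \mathcal L(d,\delta)\ \le\ (\kappa+\eta)\,d\log\log T+C\log T.$$
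*In particular, $\mathcal L(d,\delta)/(d\log\log T)\to\kappa$ as $\delta\uparrow1$, uniformly over $d\ge\log T$.*

So society pays the logarithmic cost of experimentation only once, however many issues it faces.

To see where $\log\log T$ comes from, note that by date $n$ the planner wants an error chance near $1/n$ on each issue. This takes $\log n$ units of evidence, and each unit takes $B$ nats on average. Dissent at date $n$ can occur with frequency near $1/n$, so that each dissent conveys about $\log n$ nats at cost $\Delta$. The loss per issue is then about $\Delta B\int^T dn/(n\log n)$.

The upper bound is proved in §A.3. The lower bound must cover every strategy, including those that entangle the beliefs on different issues. We handle this by conditioning on all the states.

Fix a strategy, a date $N$, and an issue $i$. Let $f_i$ be the expected number of mistakes on $i$ up to date $N$. Let $Q_{\boldsymbol\omega}$ be the law of $(\mathbf a_1,\dots,\mathbf a_N)$, and put
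$$\mathcal D_i(\boldsymbol\omega)=\min_{\theta\text{ rival of }\omega_i}D(Q_{\boldsymbol\omega}\|Q_{(\theta,\boldsymbol\omega_{-i})}).$$
Let $I_{ni}(\boldsymbol\omega)$ be the mutual information at $\boldsymbol\omega$ between $\mathbf a_n$ and individual $n$'s signal on $i$, conditional on the history.

**Lemma 3 (Few Mistakes Require Evidence)** *Let $C_0=2-\log\min_\omega\pi(\omega)$.*

*(a) For any $v:\Omega\to(0,\infty)$, we have $E[v(\omega_i)\mathcal D_i]\ge E[v(\omega_i)]\,(\log(N/f_i)-C_0)$.*

*(b) $\mathcal D_i(\boldsymbol\omega)\le\beta(\omega_i)\sum_{n\le N}I_{ni}(\boldsymbol\omega)$.*

*Proof:* (*a*) Given $\boldsymbol\omega_{-i}$, let $\hat p$ be the largest expected frequency of mistakes on $i$ across the possible states of $i$. Consider the event that $a^*(\omega_i)$ is taken on $i$ at a uniformly drawn date. Its chance is at least $1-\hat p$ in state $\omega_i$, and at most $\hat p$ in a rival state. By the data processing inequality,
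$$\mathcal D_i\ge(1-\hat p)\log(1/\hat p)-\log2\ge\log(1/\hat p)-2.$$
Now $\hat p$ is independent of $\omega_i$, and $E\hat p\le f_i/(N\min\pi)$. Apply Jensen's inequality.

(*b*) Define a report of a signal $s$ as follows. Draw a uniform date $n\le N$, a prior history from its law at $\boldsymbol\omega$, and signals on the other issues from their laws at $\boldsymbol\omega_{-i}$. Announce the date, the history, and the action vector that individual $n$ would take if her signal on $i$ were $s$. By the chain rule, this report has $J_{\omega_i}=\mathcal D_i/N$ and $I_{\omega_i}=\sum_nI_{ni}/N$. □

*Proof of the lower bounds in Proposition 2:* Let $e_n$ be individual $n$'s expected share of mistakes. Put $N^*=\lfloor T/\log T\rfloor$ and $F=\sum_{n\le N^*}e_n$. Since $\delta^{N^*}\to1$, the loss is at least $(1-o(1))\Delta dF$.

**Step 1 (The Iterated Logarithm).** Fix $\varepsilon>0$. Let $z_n=(1+\varepsilon)\log(n+1)$ and $S_N=\sum_{n\le N}z_ne_n$. Lemma 2 with $\bar a=a^*(\omega_i)$ gives
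$$\frac1d\sum_iEI_{ni}\le z_ne_n+|A|e^{-z_n}.$$
The last term is summable. Apply Lemma 3 with $v=1/\beta$, and average over issues using Jensen's inequality. For every $N\le N^*$, we get
$$S_N\ge B\log(N+1)-C(1+\log^+F).$$
Summation by parts now yields
$$F\ge\sum_{N<N^*}S_N\Big(\frac1{z_N}-\frac1{z_{N+1}}\Big)\ge\frac B{1+\varepsilon}\sum_{N<N^*}\Big(1-\frac{\log(N+1)}{\log(N+2)}\Big)-C(1+\log^+F).$$
The last sum is $\log\log N^*+O(1)$. So $F\ge(B/(1+\varepsilon)-o(1))\log\log T$, uniformly in $d$.

**Step 2 (The Logarithm).** At any history, let $\psi$ and $\psi'$ be the laws of the next action vector at $\boldsymbol\omega$ and at $(\theta,\boldsymbol\omega_{-i})$. Let $\mathbf a^*$ be the correct vector at $\boldsymbol\omega$. By (2),
$$D(\psi\|\psi')\le b^2\sum_{\mathbf a}|\psi'(\mathbf a)-\psi(\mathbf a)|\le2b^2\sum_{\mathbf a\ne\mathbf a^*}|\psi'(\mathbf a)-\psi(\mathbf a)|\le2b^3(1-\psi(\mathbf a^*)).$$
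Thus $E\mathcal D_i\le2b^3dF$ when $N=N^*$. Take an issue with $f_i\le F$. Lemma 3(*a*) with $v=1$ gives $2b^3dF+\log F\ge\log N^*-C_0$. As $\log F\le dF$, we obtain $dF\ge c\log T$. □

### 4.2 Overlapping Issues

Simultaneous issues are all in doubt at the same time, and so early dissent cannot be rare. An ongoing society also has a stock of settled issues.

Suppose that $k$ new independent issues are born each period, and that each lives for an integer number $T$ of periods. Every individual has signals on all live issues and acts on them. There is no discounting. Consider the average expected lifetime loss of the issues born by date $N$. Let $\bar{\mathcal L}(k,T)$ be the infimum over strategies of its upper limit as $N\to\infty$.

Let $R_n$ be the least expected loss on an issue given $n$ signals, and let $R=\sum_{n\ge1}R_n$. This is finite by (1). It is the limiting loss per issue when all signals are public.

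**Proposition 3 (A Bounded Cost)** *As $T\to\infty$, uniformly in $k\ge1$,*
$$R+\kappa-o(1)\ \le\ \bar{\mathcal L}(k,T)\ \le\ R+\kappa+\frac{|\Omega|+2}k+o(1).$$
*So $\bar{\mathcal L}$ is bounded, and $\bar{\mathcal L}(k,T)\to R+\kappa$ as $k,T\to\infty$.*

The proof is in §A.4. Each issue needs about $B\log T$ nats, and each dissent among the old issues conveys about $\log T$ nats. The logarithms cancel. Even one arrival per period bounds the loss, whereas Step 2 above shows that an issue treated in isolation loses at least $c\log T$.

## 5 SELFISH INDIVIDUALS

Consider the symmetric binary example. There are two equally likely states, a wrong guess of the state loses 1, and a binary signal is right with chance $q\in(1/2,1)$. Everyone minimizes her own expected loss.

With one issue, an action can be informative only while the public odds are at most $q/(1-q)$ in either direction. So these odds never exceed $q^2/(1-q)^2$. In every equilibrium, everyone therefore errs with chance at least $(1-q)^2/(q^2+(1-q)^2)$.

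**Proposition 4 (Learning from Ties)** *In the symmetric binary example with $d$ issues, there is a pure Bayes-Nash equilibrium in which $\bar\lambda_n\le Cd^{-c}$ for all $n>d$. The constants $c,C>0$ depend only on $q$.*

*Proof:* We may assume that $d$ is large. Put
$$g=\lfloor\tfrac12\log_2d\rfloor,\qquad r=\lfloor(1-q)g/2\rfloor,\qquad h=\lceil3\log d/\log(1/q)\rceil.$$

**Step 1 (Strategies).** The first individual follows all her signals, thereby revealing them. An issue's *score* is its number of revealed high signals minus its number of revealed low signals. The issue is *fresh* if just one signal on it has been revealed.

Play continues in rounds of $r$ individuals. A round starts whenever at least $g+(2^g+r)h$ issues are fresh. It has $g$ *targets*, chosen by a fixed rule among issues that have never been targets, with priority to those that are not fresh.

For each individual in the round, a fixed rule arranges $2^gh$ fresh non-target issues into $2^g$ lists of length $h$. Her signals on the targets name one list. She scans that list until her own signal contradicts the issue's revealed signal, and follows her own signal on that one issue. On all other issues she follows the sign of the score, or her own signal if the score is zero. Her action reveals her signals on the targets, on the scanned issues, and on the issues with score zero.

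If her list has no contradicting signal, she opposes no score, and we say that play *breaks down*. After a breakdown or an off-path action, or once no round can start, everyone plays a fixed pure best reply.

**Step 2 (Incentives).** Before a breakdown, the history says exactly that a known set of signals took known values. So the public belief is a product, with log odds proportional to the scores. A private signal shifts a score by one. It is thus optimal to follow the signal at score zero, and to follow a nonzero score. On a fresh issue with a contradicting signal, both actions are optimal. Everyone therefore plays a best reply.

**Step 3 (Learning).** There are at most $d/g$ rounds, and they end by date $d$. Each scanned signal contradicts the revealed one with conditional chance at least $1-q$. So a breakdown has chance at most $dq^h\le d^{-2}$.

Let $Y_j\le rh$ issues be scanned in round $j$. If $Y_j>g$, then the first $g$ scans found fewer than $r$ contradictions. By Hoeffding's inequality, this has chance at most $e^{-cg}$.

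Let $w_j$ count the issues that, after round $j$, are not fresh and have never been targets. Then $w_j=(w_{j-1}-g)^++Y_j$. So the final count is at most $g+\sum_j(Y_j-g)^+$, whose mean is at most $g+dhe^{-cg}$. Absent a breakdown, only $O(\sqrt d\log d)$ issues end up fresh. Hence the expected share of issues that never complete a round as targets is at most $Cd^{-c}$.

Given that an issue becomes a target, the majority of the next $r$ signals on it is wrong or tied with chance at most $e^{-cr}$. An individual after date $d$ could follow all the revealed majorities, and her best reply does at least as well. □

## 6 CONCLUSION

The efficiency of incorrect herds rests on a lower bound for the cost of revealing a signal. That bound disappears when unrelated decisions are observed together. Any concern for posterity then removes almost all incorrect herds, and a patient society with a steady flow of issues pays only a constant per issue for the privacy of its signals.

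These results have limits. Convergence in Proposition 1 is slow. Our codes assume that actions are observed without error, and they are only asymptotically optimal. Proposition 4 uses exact ties, and selects one equilibrium among many.

Several ingredients come from other literatures. Jackson and Sonnenschein (2007) link independent decisions to relax incentive constraints, whereas linking here relaxes a communication constraint. Gossner, Hernández, and Neyman (2006) and Cuff and Zhao (2011) study communication through payoff-relevant actions under entropy constraints. Lemma 1(*a*) is pulse position signalling, as in Verdú (1990). Lemma 1(*b*) is close to the distributed simulation of Acharya, Canonne, and Tyagi (2020). The tradeoff defining $\beta$ goes back to Ahlswede and Csiszár (1986), and Claim 1 below adapts the rejection sampling of Harsha et al. (2010). Dividing a communication budget among coordinates is standard in distributed estimation (Braverman et al. 2016). What is new here is that communication is paid for in mistakes, at a price that depends on how much society already knows. Finally, Bahar et al. (2016) also study social learning on several issues. They design who observes whom, and do not use one issue to communicate about another.

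## A APPENDIX: OMITTED PROOFS

### A.1 The Sharp Exponent: Proof of Proposition 1(b)

The sum defining $\gamma_H$ is convex in the exponent, equals one at exponents 0 and 1, and tends to infinity. So $\gamma_H$ exists and is unique. We set $\delta^\infty=0$.

**The Upper Bound.** It suffices to prove (5) with $\gamma=\max(\gamma_H,\gamma_L)$. Part (*a*) bounds $G$ below away from the degenerate beliefs. By symmetry, consider a belief $p$ with small odds $x$ on $L$. There $a^*(H)$ is optimal and $U(p)\le x$.

Let $X_n$ be the odds after $n$ signals, and $\tau$ the first $n$ with $X_n\ge2/\Delta$. Switching to $a^*(L)$ at $\tau$ saves, per period, at least $(\Delta X_\tau-1)/(1+X_\tau)\ge1/(1+X_\tau)$. This last number is the posterior chance of $H$. Hence $G(p)\ge p(H)E_H\delta^\tau$.

In state $H$, the process $\delta^nX_n^{\gamma_H}$ is a martingale. It is bounded up to $\tau$, and vanishes in the limit if $\tau=\infty$. Since $X_\tau\le2b/\Delta$, optional stopping gives $E_H\delta^\tau\ge(x\Delta/2b)^{\gamma_H}$. This proves (5).

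**The Lower Bound.** Say $\gamma=\gamma_H$. Let the prior odds on $L$ be $x=(c_0/\log d)^{1/\gamma}$. We show that for small $c_0$, every optimum takes $a^*(H)$ on all issues forever. Its loss per issue is then at least $\Delta x/(1+x)$, as required.

Fix any strategy, and call any action other than $a^*(H)$ a *deviation*. Let individual $n$ deviate on $N_n$ issues, and put $V=\sum_n\delta^nEN_n$. For issue $i$, let $X_n$ be the odds on $\omega_i=L$ given $\boldsymbol\omega_{-i}$ and the first $n$ action vectors. Then $X_0=x$. Write $E^i$ for expectation restricted to the event $\omega_i=H$.

A deviation gains at most 1 in state $L$, and loses at least $\Delta$ in state $H$. So the expected gain over $a^*(H)$ at $(n,i)$, plus $\Delta/2$ times the chance of a deviation there, is at most
$$E^i\big[\mathbf 1_{\text{deviation}}\big(X_n-\Delta+\tfrac\Delta2(1+X_n)\big)\big]\le2E^i(X_n-\Delta/4)^+.\tag{6}$$

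Let $\sigma$ and $\sigma'$ be the first dates when $X_n$ exceeds $2bx$ and $\Delta/4$, respectively. For small $c_0$ we have $\sigma\le\sigma'$. When $\omega_i=H$, the process $X_n$ is a martingale, and $\delta^nX_n^\gamma$ is a supermartingale by Jensen's inequality. Since $X_{\sigma'}>\Delta/4$ and $X_\sigma\le2b^2x$,
$$\sum_n\delta^nE^i(X_n-\Delta/4)^+\le TE^i[\delta^{\sigma'}X_{\sigma'}]\le CE^i[\delta^{\sigma'}X_{\sigma'}^\gamma]\le CE^i[\delta^\sigma X_\sigma^\gamma]\le Cx^\gamma E^i\delta^\sigma.\tag{7}$$

Now let $\tau$ be the first date with a deviation on any issue, and put $\xi_{ni}=\log(X_n/X_{n-1})$. Each $\xi_{ni}$ is at most $\log b$. So if $\sigma<\infty$, the terms with $n\le\sigma$ and $n\ne\tau$ sum to at least $\log2$. Cauchy-Schwarz gives
$$\delta^\sigma(\log2)^2\le T\sum_{n\ne\tau}\delta^n\xi_{ni}^2.$$
Let $\psi_n$ be the chance of the realized vector $\mathbf a_n$, given $\boldsymbol\omega$ and the history. By (2) and (3), $\sum_{i:\omega_i=H}\xi_{ni}^2\le b^4\log(1/\psi_n)$.

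As $\psi\log(1/\psi)\le1-\psi$, we have
$$E[\log(1/\psi_n);\,n<\tau]\le\Pr(\tau=n)\le EN_n.$$
By Lemma 2 with $\bar a=a^*(H)$ and $z=\log(d|A|)$,
$$E[\log(1/\psi_n);\,n>\tau]\le\log(d|A|)\,EN_n+\Pr(\tau<n).$$
Also $\sum_n\delta^n\Pr(\tau<n)\le TV$. Altogether, $\sum_iE^i\delta^\sigma\le CV\log d$.

By (6) and (7), the total gain, with weights $\delta^n$, is at most $(Cx^\gamma\log d-\Delta/2)V$. For small $c_0$ this is negative unless $V=0$. □

### A.2 Compression and Audits

Fix $\varepsilon\in(0,1/5)$. For each $\omega$, choose a report $W_\omega$ with $I_\omega/J_\omega\le(1+\varepsilon)/\beta(\omega)$. After deleting null values and adding a little uniform noise, we may assume that all chances $W_\omega(y|s)$ are bounded away from zero. Constants may now depend on $\varepsilon$. Define
$$g_\omega(\ell)=\Big\lfloor\frac{(1-4\varepsilon)\ell}{I_\omega}\Big\rfloor,\qquad n_\omega(h)=\Big\lceil\frac{(1+\varepsilon)h}{J_\omega}\Big\rceil,\qquad\rho=\frac{(1+\varepsilon)^2}{1-4\varepsilon}.$$
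As $\ell,h\to\infty$,
$$\frac{n_\omega(h)}{g_\omega(\ell)}\le\frac h\ell\Big(\frac\rho{\beta(\omega)}+o(1)\Big).\tag{8}$$

Each issue will have a public *guess* of its state, and its default action is the best one for that guess. An *$\omega$-batch* is a set of at most $g_\omega(\ell)$ issues with guess $\omega$. It is *spoiled* if more than $\zeta\ell$ of these guesses are wrong, where $\zeta>0$ is a small constant. For such a batch, $P^\theta$ denotes the law of the report $W_\omega$ in state $\theta$.

**Claim 1 (Compression)** *Let $\ell$ be large. Using a public lottery, an individual can map her signals on an $\omega$-batch into at most $e^{(1-2\varepsilon)\ell}$ messages. Each message is read either as a vector of reports or as "void". Given the states:*

*(a) each vector $\mathbf y$ is read with chance at most $\prod_iP^{\omega_i}(y_i)$;*

*(b) if the batch is not spoiled, "void" has chance at most $e^{-c\ell}$.*

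*Proof:* Let $M=\lfloor e^{(1-2\varepsilon)\ell}\rfloor$ and $M_0=e^{(1-3\varepsilon)\ell}$. Put
$$W(\mathbf y|\mathbf s)=\prod_iW_\omega(y_i|s_i),\qquad\Lambda(\mathbf s,\mathbf y)=\frac{W(\mathbf y|\mathbf s)}{\prod_iP^\omega(y_i)},\qquad Z(\mathbf s)=\sum_{\mathbf y:\,\Lambda\le M_0}W(\mathbf y|\mathbf s).$$
The lottery lists $M-1$ vectors, with all coordinates drawn independently from $P^\omega$. With chance $1-Z$ the individual says "void". Otherwise she goes down the list. She accepts an entry with chance $\Lambda/M_0$ if $\Lambda\le M_0$, and rejects it if $\Lambda>M_0$. She names the first entry accepted, or says "void" if there is none.

Averaged over the lottery, each entry is accepted with chance $Z/M_0$. An accepted entry has law $W(\cdot|\mathbf s)\mathbf 1_{\Lambda\le M_0}/Z$. So $\mathbf y$ is read with chance at most $W(\mathbf y|\mathbf s)$. Integrating over $\mathbf s$ gives (*a*).

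The chance of "void" is at most
$$E[1-Z]+E\big[Ze^{-(M-1)Z/M_0}\big]\le E[1-Z]+M_0/(M-1).$$
Here $E[1-Z]$ is the chance that $\log\Lambda>(1-3\varepsilon)\ell$ when $\mathbf y$ is drawn from $W(\cdot|\mathbf s)$. Then $\log\Lambda$ is a sum of $O(\ell)$ bounded independent terms, and those with $\omega_i=\omega$ have mean $I_\omega$. For small $\zeta$ and an unspoiled batch, its mean is at most $(1-7\varepsilon/2)\ell$. Hoeffding's inequality gives (*b*). □

An *audit at level $h$* of an issue with guess $\omega$ includes it in $n_\omega(h)$ successive such messages, with fresh lotteries and signals. A message that fails to be revealed counts as void. The issue *passes* if no message is void and its reports obey
$$\sum_j\log\frac{P^\omega(y_j)}{P^\theta(y_j)}\ge h\quad\text{for every rival }\theta\text{ of }\omega.$$

**Claim 2 (Audits)** *Condition on the states and on the history before the audit. If the issue's state is a rival of its guess, it passes with chance at most $e^{-h}$. If its guess is right, the chance that it fails with no void message is $O(1/h)$.*

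*Proof:* By Claim 1(*a*) and Lemma 1, any sequence of reports on issue $i$ is read with chance at most $\prod_jP^{\omega_i}(y_j)$. If $\omega_i$ is a rival and the sequence passes, this is at most $e^{-h}\prod_jP^\omega(y_j)$. Summing over sequences gives the first assertion. Under the product law with $\omega_i=\omega$, each test sum has mean at least $(1+\varepsilon)h$ and variance $O(h)$. Chebyshev's inequality gives the second. □

### A.3 The Optimal Loss: Proof of the Upper Bound in Proposition 2

Fix a large $\ell_0$. In this subsection, $o(1)$ denotes a quantity that vanishes as $\ell_0\to\infty$, uniformly in $d$, $\delta$, and the stage.

**Step 1 (The Opening).** On each issue separately, individuals use two actions to reveal whether their signal lies in a given cell, cycling through the $K$ cells. After $O(\ell_0)$ periods, the maximum likelihood guess is wrong with chance at most $e^{-\ell_0}$ in each state. This costs $O(d\ell_0)$.

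The pairs of state and opening guess are independent across issues. Let the *pool* be the issues with opening guess $\omega^\circ$. List all issues once and for all, with the pool first and otherwise by index.

**Step 2 (The Stages).** There is one stage for each $\ell=\ell_0(1+\varepsilon)^j<\log T$, with $j=0,1,\dots$. In it, each message is sent by Lemma 1(*b*) in a window of $\lceil\ell^2e^{(1-2\varepsilon)\ell}\rceil$ periods. No rule below has more than $e^{(1-2\varepsilon)\ell}$ messages, and so a window is missed with chance at most $e^{-\ell^2}$. The stage has two parts.

*Audit.* Split the issues with guess $\omega$ into $\omega$-batches, all full except perhaps one. The $t$-th batch overall uses the $t$-th listed issue as its carrier. The batches work in parallel, and audit every issue at level $h=\varepsilon\ell+1$.

*Repair.* Split the issues that failed into groups of $\lfloor\ell/(2\log K)\rfloor$, all full except perhaps one. Each group uses one of its members as its carrier, and sends $\lceil3\ell/\alpha\rceil$ vectors of coarse signals. At the end of the stage, each failed issue takes the maximum likelihood estimate from these signals as its new guess. By (1), this guess is wrong with chance at most $e^{-2\ell}$, given the states and the earlier history. This bound allows for missed windows.

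Each part is allotted a fixed number $O(\ell)$ of windows. So the stage lasts at most $e^{(1-\varepsilon)\ell}$ periods. After the last stage, everyone takes the defaults forever.

**Step 3 (Accuracy).** At the start of stage $\ell$, every issue satisfies
$$\Pr(\text{its default is a mistake})\le e^{-\ell},\qquad\Pr(\text{its guess is wrong})\le2e^{-\ell_0}.\tag{9}$$
The first bound passes to the next stage by Claim 2, since $e^{-\ell}e^{-\varepsilon\ell-1}+e^{-2\ell}\le e^{-(1+\varepsilon)\ell}$. The second holds because each stage adds at most $e^{-2\ell}$ to the chance of a wrong guess.

**Step 4 (The Expected Loss in a Stage).** By (9), default actions lose at most $de^{-\varepsilon\ell}=o(1)d$.

The expected number of issues with guess $\omega$ is at most $(\pi(\omega)+o(1))d$. By (8), the expected number of audit dissents is therefore at most $(\varepsilon\rho B+o(1))d+O(\ell)$. Each loses at most $\Delta$ if its carrier's state is $\omega^\circ$.

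To bound the other carriers, let $g=\min_\omega g_\omega(\ell)$. All carriers are among the first $d/g+|\Omega|$ listed issues. The pool size is binomial with mean at least $\pi(\omega^\circ)d/2$. By Chebyshev's inequality, it is below $d/g$ with chance $O(1/d)$. Given all the opening guesses, a pool member has a state other than $\omega^\circ$ with chance $o(1)$. So the expected number of carriers with such a state is $o(1)d/g+O(1)$. Each dissents $O(\ell)=O(g)$ times, which adds $o(1)d+O(\ell)$ to the loss.

Next count the failed audits. By (9), the expected number of wrong guesses is $o(1)d$. A spoiled batch has $O(\ell)$ members and more than $\zeta\ell$ wrong guesses. So the expected number of issues in spoiled batches is also $o(1)d$. By Claims 1 and 2, any other issue fails with chance at most $O(\ell)(e^{-c\ell}+e^{-\ell^2})+O(1/\ell)=o(1)$. Repair uses $O(1)$ dissents per failed issue, plus $O(\ell)$ for an incomplete group.

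In total, the stage loses at most $(\varepsilon\rho\kappa+o(1))d+O(\ell)$.

**Step 5 (Summing).** There are at most $\log\log T/\log(1+\varepsilon)$ stages, and their values of $\ell$ sum to $O(\log T)$. Afterwards, each default is a mistake with chance at most $1/T$, for a discounted loss of at most $d$. Thus
$$\mathcal L(d,\delta)\le\frac{\varepsilon\rho\kappa+o(1)}{\log(1+\varepsilon)}\,d\log\log T+O(d\ell_0+\log T).$$
Choose $\varepsilon$ small, then $\ell_0$ large, and then $T$ large. □

### A.4 A Bounded Cost: Proof of Proposition 3

**The Lower Bound.** Fix an integer $m$. The action on an issue of age $n$ rests on at most $n$ signals about it. So each issue loses at least $R_1+\dots+R_m$ in its first $m$ periods. Among issues born by date $N$, let $F$ be the average expected number of later mistakes.

The history before an issue's birth is independent of its state. Lemma 3 therefore applies to each issue over its $T$ periods, conditioning on the states of all other issues born by date $N+T$. Take $v=1/\beta$, average over the $kN$ issues, and use Lemma 2. Bound $\mathrm{Ent}(a_i)$ by $\log|A|$ at ages up to $m$ and for issues born after $N$. Otherwise use (4) with $z=\log T$. This gives
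$$B\Big(\log\frac T{F+m}-C_0\Big)\le m\log|A|+F\log T+|A|+\frac{T^2\log|A|}N.$$
Hence $F\ge B-o(1)$ as $T\to\infty$, uniformly over strategies, $k$, and $N\ge T^2$. The loss per issue is at least $R_1+\dots+R_m+\kappa-o(1)$. Now let $m$ grow.

**The Upper Bound.** First refine the coarse signal so that the analogue of $R$ for coarse signals is at most $R+\varepsilon$. This is possible. Along refinements that generate the likelihood ratios, the $n$-th term tends to $R_n$ by martingale convergence, and (1) supplies a summable bound.

Put $\ell=\log T$ and $m=\lceil\sqrt\ell\rceil$. Now $o(1)$ refers to $T\to\infty$, uniformly in $k$. Issues born by date $T$ receive arbitrary guesses and serve only as carriers. Losses before date $2T$ do not affect the long-run average. Every later issue goes through three phases.

1. For $m$ periods, each individual reveals her coarse signal on it, and acts optimally on the coarse signals so far, including her own. Its *first guess* is the maximum likelihood estimate from these signals. This is wrong with chance at most $p=|\Omega|e^{-\alpha m}$, where $\ell p\to0$.
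2. It is then audited at level $\ell$. If it fails, $\lceil2\ell/\alpha\rceil$ more coarse signals are revealed, and their maximum likelihood estimate becomes its guess.
3. Its guess is then frozen.

After phase 1, individuals take the default unless they dissent.

Each period, the issues under audit are split into $\omega$-batches. Those revealing coarse signals are split into groups of $\lfloor\ell/(2\log K)\rfloor$, separately for phases 1 and 2. At most $|\Omega|+2$ batches and groups are incomplete. The current individual sends one message for each batch or group by Lemma 1(*a*).

Phases 1 and 2 end by age $O(\ell)$. So she sends $O(k)$ messages, and a fixed number $O(kT^{1-2\varepsilon})$ of carriers suffices. Take them from the issues older than $T/2$, with priority to those whose first guess was $\omega^\circ$, and otherwise by index. There are always enough such old issues. A uniform public lottery assigns the carriers to the possible messages of each batch or group.

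Lemma 1(*a*) never fails, and so the pairs of state and first guess are independent across issues. As in Step 4 of §A.3, from date $2T$ the expected share of carriers whose state is not $\omega^\circ$ is $o(1)$. Each dissent falls on a uniformly drawn carrier. So a period's dissents lose in expectation at most $\Delta$ times the expected number of messages, plus $o(1)k$.

The expected share of issues that fail the audit is $o(1)$. Indeed, a wrongly guessed issue joins $O(\ell)$ batches, and so the share that ever joins a spoiled batch is $O(\ell p)$. Claims 1 and 2 handle the other correctly guessed issues.

Now count expected messages per issue. Full groups contribute $O(m/\ell)=o(1)$ in phase 1, and $o(1)$ in phase 2. Full batches contribute at most $\rho B+o(1)$, by (8). Incomplete batches and groups contribute at most $(|\Omega|+2)/k$.

Finally, actions in phase 1 lose at most $R+\varepsilon$. Defaults lose $O(\ell p)$ in phase 2. By Claim 2 and (1), they lose at most $T(pe^{-\ell}+|\Omega|e^{-2\ell})=o(1)$ in phase 3. Hence
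$$\bar{\mathcal L}(k,T)\le R+\varepsilon+\rho\kappa+(|\Omega|+2)/k+o(1).$$
Let $\varepsilon\to0$. Boundedness over all $k,T$ follows, since also $\bar{\mathcal L}(k,T)\le T$. □
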